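# How Many Regimes Does a Regime-Switching CVaR Portfolio Need? Tight Tower Bounds for Current-State Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** ***Problem definition:*** Pun, Wang, and Yan (2023) label each period with a regime, pool returns by label, and minimize worst-case conditional value-at-risk (CVaR) around the resulting mixture. Their guarantees require the labels to be the true regimes. We ask how many regimes the method needs without this requirement. ***Methodology/Results:*** We study finite stationary Markov markets with bounded returns, any number of assets, and transition probabilities between 1/2 and 3/2 times the stationary probabilities. Portfolios are long-only, the CVaR level is fixed, data are unlimited, and each label is computed from the current state. The goal is to come within $\varepsilon$ of the best rule that observes only whether the market is bull or bear. With optimally chosen labels and radii, the worst-case number of regimes is a tower of twos. Its height is $\Theta(\varepsilon^{-2})$ for deterministic labels and $\Theta(\varepsilon^{-1})$ for randomized labels. The lower bounds hold for all Wasserstein radii and every $\ell_m$ ground norm. ***Managerial implications:*** In the worst case, neither a practical number of finer categories nor a tuned radius repairs misspecified labels. In the same class of markets, labels that record recent bull and bear signs need only polynomially many regimes in $1/\varepsilon$.

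**Keywords:** regime-switching ambiguity • misspecification • portfolio selection • regularity lemma

## 1. Introduction

Market regimes are usually defined by the analyst. A month is called bull or bear according to the sign of the market return, or it is classified by growth and inflation. Pun et al. (2023) turn such labels into a portfolio rule. They estimate one return distribution per label, mix these distributions with the observed transition frequencies, and protect each component with a Wasserstein ball.

Their guarantees apply when the next return depends on the past only through the next label. Hand-made labels need not have this property. The fitted mixture is then biased, and the bias survives any amount of data. Two remedies lie within the framework: use more regimes, or enlarge the radii. This paper determines how far these remedies go when labels are computed from the current state of the market.

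We set a modest target. The investor may design the labels with full knowledge of the market, and only has to match, within $\varepsilon$, the best rule that holds one portfolio after bull periods and another after bear periods. For long-only portfolios in the weakly dependent markets of Section 3, with no limit on the number of assets, we make three contributions.

First, we show that deterministic labels can require a tower of regimes of height proportional to $\varepsilon^{-2}$, whatever the radii. This happens in a market where even a fully informed investor would just switch between two assets according to the bull/bear sign.

Second, we show that adding independent randomness to the labels lowers the sufficient height to order $\varepsilon^{-1}$. The proof does not make the fitted distribution accurate. It arranges for most of the error to be of a kind that cannot hurt the portfolio relative to the benchmark.

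Third, we prove that both heights are optimal up to constant factors.

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 states the main results. Section 5 examines cases in which the obstruction disappears, and Section 6 concludes. All proofs are in the appendices.

We write $[K]=\{1,\dots,K\}$ and $\mathbb I\{\cdot\}$ for an indicator. The dual of the $\ell_m$-norm is $\|\cdot\|_{m^*}$. The tower function is defined by $\mathrm{tow}(0)=1$ and $\mathrm{tow}(h+1)=2^{\mathrm{tow}(h)}$, with noninteger arguments rounded down.

## 2. Related Works

### 2.1. Robust Optimization and Regime Switching

Esfahani and Kuhn (2018) give finite-sample guarantees for Wasserstein ambiguity sets with independent data, and Pun et al. (2023) extend them to observed Markov regimes. Han et al. (2024) obtain optimal prediction rates for hidden Markov models. These results control sampling error in a correctly specified model. We study the error that remains when sampling error is zero, so our results do not contradict theirs.

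### 2.2. Aggregation of Markov Chains

Pooling states by label is a form of state aggregation. Buchholz (1994) studies conditions for exact aggregation, Michel and Siegle (2024) give error bounds and refinement algorithms, and Geiger (2022) surveys information-theoretic approaches. This literature measures the accuracy of the reduced chain. We measure the quality of the resulting decision, a distinction emphasized by Elmachtoub and Grigas (2022).

### 2.3. Regularity Lemmas

The closest lower bounds concern the regularity lemma of Szemerédi (1978). Gowers (1997) proved that regular partitions can need tower-many parts. Fox and Lovász (2017) found the height $\Theta(\varepsilon^{-2})$ for an averaged version. Garbe and Hladký (2024) obtained height $\Omega(\varepsilon^{-1/3})$ when only degrees must be regular, a condition close to approximate lumpability. We borrow exponentially growing nested partitions from Gowers, and the use of about $\varepsilon^{-2}$ perturbations of size $\varepsilon$ from Fox and Lovász.

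These theorems show that a block model is inaccurate, which does not imply that its optimizer is wrong. Moreover, splitting a vertex at random among parts amounts to partitioning a blow-up of the graph, and their bounds apply to blow-ups. For decisions, randomization changes the exponent. To our knowledge, both the regret bounds and this separation are new.

## 3. Regime-Switching Portfolios with Arbitrary Labels

### 3.1. Preliminaries

A *market* is a stationary Markov chain $(Z_t)$ on a finite set, with a positive stationary distribution $\mu$ and returns $\boldsymbol r_t=\boldsymbol r(Z_t)\in[-1,1]^I$. The state may contain covariates as well as returns. Write

$$\Pr(Z_{t+1}=z'\mid Z_t=z)=T(z,z')\,\mu(z').$$

**Assumption 1** (Weak Dependence). *For all states $z,z'$, we have $1/2\le T(z,z')\le3/2$.*

The *sign* $b_t$ is bull if $\mathbf 1'\boldsymbol r_t>0$ and bear otherwise. Portfolios lie in $\mathcal X=\{\boldsymbol x\ge0:\mathbf 1'\boldsymbol x=1\}$. For a fixed $\eta\in(0,1)$, the formula of Rockafellar and Uryasev (2002) reads

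$$\mathrm{CVaR}^{\mathbb P}_\eta(\boldsymbol x)=\min_{v\in[-1,1]}\mathbb E^{\mathbb P}\Big[v+\frac{(-\boldsymbol x'\boldsymbol r-v)^+}{1-\eta}\Big].\tag{1}$$

A *current-state labeling* draws a regime $s_t\in[K]$ from a distribution that depends only on $Z_t$, using fresh randomness in each period. It is *deterministic* if $s_t$ is a function of $Z_t$. Regimes of probability zero are discarded.

### 3.2. The Fitted Portfolio and Its Regret

In regime $j$, the next return has distribution $\mathbb P_j^*=\mathrm{Law}(\boldsymbol r_{t+1}\mid s_t=j)$. By the ergodic theorem, the mixture fitted by the frequency-based method (Pun et al. 2023, Algorithm 2) converges to

$$\tilde{\mathbb P}_j=\sum_{k}\Pr(s_{t+1}=k\mid s_t=j)\,\mathrm{Law}(\boldsymbol r_t\mid s_t=k).$$

Their Theorem 1 states that the robust problem is equivalent to minimizing the CVaR of the fitted mixture plus $\theta\|\boldsymbol x\|_{m^*}/(1-\eta)$, where $\theta$ is the transition-weighted average of the radii. With unlimited data, the portfolio is therefore

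$$\hat{\boldsymbol x}_j\in\arg\min_{\boldsymbol x\in\mathcal X}\Big\{\mathrm{CVaR}_\eta^{\tilde{\mathbb P}_j}(\boldsymbol x)+\frac{\theta_j}{1-\eta}\|\boldsymbol x\|_{m^*}\Big\}.\tag{2}$$

We allow an arbitrary average radius $\theta_j\ge0$ in each current regime. All our bounds hold for every choice of minimizers.

Let $\mathbb P^b=\mathrm{Law}(\boldsymbol r_{t+1}\mid b_t=b)$. The *regret* is

$$\mathcal R=\sum_j\Pr(s_t=j)\,\mathrm{CVaR}_\eta^{\mathbb P_j^*}(\hat{\boldsymbol x}_j)-\sum_b\Pr(b_t=b)\min_{\boldsymbol x\in\mathcal X}\mathrm{CVaR}_\eta^{\mathbb P^b}(\boldsymbol x).\tag{3}$$

Let $K_{\rm rand}(\varepsilon)$ be the least $K$ such that every market satisfying Assumption 1 has a current-state labeling with at most $K$ regimes, and radii, for which $\mathcal R\le\varepsilon$. Define $K_{\rm det}(\varepsilon)$ in the same way for deterministic labelings.

## 4. The Number of Regimes: Theoretical Analysis

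### 4.1. Lower Bounds

A small example shows how pooling misleads the optimizer.

**Example 1.** Suppose that bear states have total mass $p$ and carry two independent fair signs $g$ and $h$. Between bear states, let $T(z,z')=1+g(z)\big(g(z')+h(z')\big)/4$, and otherwise let $T=1$. A payoff equal to $g-h$ in bear states and zero elsewhere has conditional mean zero after every state. If bear states are labeled by $g$ alone, pooling erases $h$, and the fitted mean after a bear state $z$ is $p\,g(z)/4$. An asset that adds this payoff for a small fee is a *decoy*: its true mean is always lower, but its fitted mean is sometimes higher.

Here the investor can add $h$ to the label. In the market of the next theorem, each such repair exposes a new family of decoys.

**Theorem 1** (Lower Bounds). *For each $\eta\in(0,1)$ there is $c>0$ with the following property. For every integer $L\ge1$ there is a market satisfying Assumption 1 in which $\mathcal R\ge c/L$, for all $m\in[1,\infty]$ and all radii, under*

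*(i) every current-state labeling with at most $\mathrm{tow}(L)$ regimes, and*

*(ii) every deterministic current-state labeling with at most $\mathrm{tow}(L+L^2)$ regimes.*

*In this market, one asset minimizes the conditional CVaR after the bull state, and one other asset does so after every bear state.*

We outline the proof, which occupies Appendices A and B. The bear states form a tree whose levels grow exponentially. The current node at level $\ell$ predicts two signals equally well. One can be read from level $\ell$ of the next state, and the other only from level $\ell+1$.

Let $c_\ell$ be the probability that two bear states drawn from the same regime agree at level $\ell$. The difference of the two signals has true mean nearly zero, but its fitted mean is proportional to $c_\ell(c_\ell-c_{\ell+1})$. With few regimes, $c_\ell$ must fall from 1 to 1/2. These terms then have a sum bounded below, which gives (i).

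For (ii), we use the fact that pooling a second time over a deterministic partition changes nothing. This yields decoys whose fitted mean is proportional to $c_\ell^2(1-c_{\ell+1})$. The latter is large at a single level, even if $c_\ell$ declines gradually.

**Remark 1.** The proof shows that the fitted model strictly misranks assets. Strict misrankings persist almost surely in all sufficiently large samples. The bound therefore also applies to the portfolios fitted on such samples with cross-validated radii.

### 4.2. Matching Upper Bounds

**Theorem 2** (Upper Bounds). *Let $\Lambda\ge1$ be an integer, and set all radii to zero. Every market satisfying Assumption 1 has*

*(i) a deterministic current-state labeling with $\mathcal R\le 9/\big((1-\eta)\sqrt\Lambda\big)$, and*

*(ii) a randomized current-state labeling with $\mathcal R\le27/\big((1-\eta)\Lambda\big)$.*

*Each uses at most $\mathrm{tow}(3\Lambda+3)$ regimes and is constructed from the true transition probabilities.*

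Part (i) is Szemerédi's energy-increment argument. Among $\Lambda$ successive refinements of the bull/bear partition, one changes the forecast by only $O(\Lambda^{-1/2})$.

For part (ii), each period is labeled at an independently drawn depth of refinement. The fitted forecast then differs from the truth in two ways. The first is a weighted sum of orthogonal errors, of average size $O(1/\Lambda)$. The second is a shrinkage toward coarser forecasts. This shrinkage need not be small, but it cannot make the optimizer worse on average than the bull/bear rule. The last step resembles the be-the-leader argument of Kalai and Vempala (2005), and the averaging of nested projections has an analogue in the quasicentral approximate units of Arveson (1977).

Taking $L$ and $\Lambda$ of the appropriate order in $\varepsilon$ gives the following.

**Corollary 1** (Tower Heights). *For fixed $\eta$ and every $m\in[1,\infty]$, as $\varepsilon\to0$,*

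$$K_{\rm det}(\varepsilon)=\mathrm{tow}\big(\Theta(\varepsilon^{-2})\big),\qquad K_{\rm rand}(\varepsilon)=\mathrm{tow}\big(\Theta(\varepsilon^{-1})\big).$$

**Remark 2.** One might try to imitate the random depth by hashing the state. Theorem 1(ii) rules this out. A hash is a function of the state, so a decoy can be correlated with it, whereas no asset can be correlated with an independent coin.

## 5. Case Studies

Two analytical cases show that the restrictions in Theorem 1 matter.

**Proposition 1.** *Suppose that Assumption 1 holds and all radii are zero.*

*(a) The lagged label $s_t=(b_{t-n+1},\dots,b_t)$ has at most $2^n$ regimes and satisfies $\mathcal R\le12(2/3)^n/(1-\eta)$.*

*(b) With $I$ assets, some deterministic current-state labeling with at most $2\lceil4/\varepsilon\rceil^I$ regimes satisfies $\mathcal R\le\varepsilon$.*

Part (a) follows from the standard forgetting property of filters (Cappé et al. 2005). It shows that Theorem 1 does not extend to all labels that use history. In particular, we claim no lower bound for labels decoded by a hidden Markov model.

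Part (b) shows that tower bounds require very many assets. For Theorem 1(i), however, the number of assets need only be polylogarithmic in the number of regimes. Keeping only the decoys used in that part gives a market with $I$ assets in which the bound holds for all $K\le\frac14\,2^{\sqrt{(I-3)/2}}$ (see the end of Appendix B).

Finally, the obstruction comes from pooling returns by their own label. The empirical distribution of the returns that *follow* each sign converges to $\mathbb P^b$. Minimizing its CVaR attains the benchmark in the limit, at the cost of giving up the sharing of samples across regimes.

## 6. Conclusions

For weakly dependent markets with arbitrarily many assets, we determined the tower height of the number of current-state regimes that the frequency-based long-only portfolio needs to match a bull/bear rule. The height is quadratic in $1/\varepsilon$ for deterministic labels and linear for randomized labels, and tuning the radii changes neither order.

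These are worst-case results with very small constants, and they do not assess the method on any particular data set. They show that a dimension-free guarantee for misspecified labels, at any practical rate, must use history, further structure in the market, or a different way of pooling returns.

## Appendix A. Random Sign Arrays

We use two standard facts. By Birkhoff's theorem, every coupling of two uniform distributions on a finite set is a mixture of permutations. By McDiarmid (1989), if a function $F$ of independent variables changes by at most $k_i$ when variable $i$ changes, then $\Pr(F-\mathbb EF\ge t)\le\exp(-2t^2/\sum_ik_i^2)$.

Let $n_0$ be a large power of 4, and set $n_{\ell+1}=2^{\sqrt{n_\ell}}$. By induction, $n_\ell\ge n_0^{2^\ell}$ and $\sqrt{n_\ell}\ge8\,\mathrm{tow}(\ell)$. Put $t_a=n_{\lfloor a/2\rfloor}^{-1/10}$ and $\tau=10^{-3}$. We take the absolute constant $n_0$ so large that, for all $L\ge1$,

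$$\sum_{a\ge0}2^at_a\le\tau,\qquad16^{2L^2}t_{2L}\le\tau/L.\tag{4}$$

Fix $L$. Let $\mathcal Y$ be the set of binary strings of length $\log_2n_{L+L^2}$, and let $y_\ell$ be the prefix of $y$ of length $\log_2n_\ell$.

There are *layers* $a=0,\dots,2(L+L^2)-1$. Layer $a$ is an array of signs $\omega_a(x,y)$ that depends only on the *row* $x_{\lfloor a/2\rfloor}$ and the *column* $y_{\lceil a/2\rceil}$. A row and a column form a *cell*, which determines the cells of all lower layers. For a nonempty set $S$ of layers, let $\omega_S=\prod_{a\in S}\omega_a$.

A *coupling* is a pair $(Y,Y')$ with both marginals uniform on $\mathcal Y$. Write $c_\ell=\Pr(Y_\ell=Y'_\ell)$, which is nonincreasing in $\ell$. For nonempty $S,S'$ and $a=\max S$, define

$$D_{S,S'}(x,u)=\mathbb E[\omega_S(x,Y)\,\omega_{S'}(u,Y')]-\mathbb I\{S=S',\ x_{\lfloor a/2\rfloor}=u_{\lfloor a/2\rfloor}\}\,c_{\lceil a/2\rceil}.$$

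Let $e=\max(S\triangle S')$ if $S\ne S'$, and $e=\max S$ otherwise.

**Lemma 1.** *If $n_0$ is large enough, the signs can be chosen so that the following hold for all nonempty $S,S'$ and all couplings $(Y,Y')$ and $(X,X')$.*

*(a) $\mathbb E|D_{S,S'}(X,X')|\le t_e$.*

*(b) If $Y'=Y$, then $|D_{S,S'}(x,u)|\le t_e^2/2$ for all $x,u$.*

*(c) If $S'=\{2\ell\}$ with $\ell\ge1$, then $\mathbb E\max_x|D_{S,S'}(x,X')|\le2t_{2\ell}+t_e$.*

**Proof.** Choose all signs independently and uniformly. If layer $a$ has $n$ rows and $n'$ columns, put $\xi_a=6n^{-1/4}$. For large $n_0$,

$$4^{a+1}\le n\le n'\le2^{\sqrt n},\qquad2\xi_a\le t_a^2.$$

Each probability estimate for a layer is made conditionally on all lower layers.

*A preliminary bound.* For independent uniform $X,Y$, every nonempty set $U$ of layers, and all functions $v,v'$ bounded by 1, we require

$$|\mathbb E[v(X)v'(Y)\omega_U(X,Y)]|\le\xi_{\max U}.\tag{5}$$

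It suffices to consider sign vectors on the rows and columns of layer $a=\max U$. There are at most $2^{a+n+n'}$ choices of $(U,v,v')$, and each fails with probability at most $2e^{-18n'\sqrt n}$.

*Part (a).* Let $a=\max(S\cup S')$. The left side is convex in the law of each coupling. We may therefore assume that the couplings are permutations $\alpha$ of the rows and $\alpha'$ of the columns of layer $a$. The left side is then the maximum, over sign vectors $v$, of

$$F=\frac1n\sum_xv(x)D_{S,S'}(x,\alpha x).$$

Changing one sign of layer $a$ changes $F$ by at most $4/(nn')$. So $F$ exceeds its conditional mean by $\xi_a$ with probability at most $e^{-4.5n'\sqrt n}$. The number of choices is at most $4^{a+1}2^n\,n!\,n'!\le e^{3n'\sqrt n}$.

The conditional mean is zero if $a$ lies in only one of $S,S'$. Otherwise, only cells fixed by $(\alpha,\alpha')$ contribute. If $S=S'$, they cancel the subtracted term in $D_{S,S'}$. If $S\ne S'$, their contribution has the form (5) with $U=S\triangle S'$. Hence $F\le\xi_a+\xi_e\le t_e$.

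*Part (b).* Call a layer trivial if it lies in neither set, or if it lies in both and $x,u$ have the same row in it. Trivial layers contribute the factor 1. If all layers are trivial, then $D_{S,S'}(x,u)=0$.

Otherwise the subtracted term is zero, and the highest nontrivial layer $a$ satisfies $a\ge e$. The expectation is an average of $n'$ conditionally independent fair signs. Its absolute value exceeds $\xi_a$ with probability at most $2e^{-18\sqrt n}$. It depends only on two rows and on the parts of $S,S'$ in layers $0,\dots,a$, which gives at most $n^3$ choices.

*Part (c).* Put $n=n_\ell$ and $\rho=t_{2\ell}$. For each level-$\ell$ prefix $u$, let $g_u=\omega_{2\ell}(u,\cdot)$. By (b), distinct $g_u$ have inner products of absolute value at most $\rho^2/2$. Consequently, for any random variable $V$ with $|V|\le1$,

$$\#\{u:|\mathbb E[Vg_u(Y')]|>\rho\}\le2/\rho^2.\tag{6}$$

Indeed, if there are $k$ such prefixes, Cauchy–Schwarz gives $k^2\rho^2\le k+k^2\rho^2/2$.

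Let $a=\max S$. If $a<2\ell$, then $\omega_S$ has at most $n_{\ell-1}=(\log_2n)^2$ distinct rows. By (6), the maximum in (c) exceeds $\rho$ for at most $2n_{\ell-1}/\rho^2\le\rho n$ prefixes. Its mean is thus at most $2\rho$.

Now let $a\ge2\ell$. Define $D^\circ(x,u)$ as $\mathbb E[\omega_S(x,Y)g_u(Y')]$, except that when $a=2\ell$ we set the integrand to zero wherever $(x,Y)$ and $(u,Y')$ share a cell of that layer. Then $D_{S,S'}=D^\circ$ unless $a=2\ell$, $S\ne S'$, and $x_\ell=u$. In that case the difference is

$$\mathbb E\big[\mathbb I\{Y_\ell=Y'_\ell\}\,\omega_{S\setminus\{a\}}(u,Y)\big],$$

whose mean absolute value over $u$ is at most $t_e$ by (5). As $|D^\circ|\le1$, it remains to show that fewer than $\rho n$ prefixes $u$ have a *witness*, that is, a row $x$ of layer $a$ with $|D^\circ(x,u)|>\rho$.

By (6), a row witnesses at most $1+2/\rho^2\le3/\rho^2$ prefixes. If the claim fails, there are $k=\lceil\rho^3n/3\rceil$ distinct prefixes $u^i$, distinct rows $x^i$, and signs $v_i$ with

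$$\frac1k\sum_{i=1}^kv_iD^\circ(x^i,u^i)>\rho.\tag{7}$$

By linearity, we may assume that the coupling is a permutation of the $n'$ columns of layer $a$. Only the level-$\ell$ prefixes of its values matter. There are therefore at most $(2n'^2)^kn^{n'}$ choices in (7).

For each choice, the left side has conditional mean zero. It involves at most $2kn'$ signs of layer $a$, each of which changes it by at most $4/(kn')$. So (7) has probability at most $e^{-\rho^2kn'/16}$. Since $\rho^2n'\ge n'^{4/5}$ and $\rho^2k\ge\sqrt n/3$, the union of these events has probability at most $e^{-n'}$ for large $n_0$. For a given $a$, there are at most $n'$ choices of $(S,\ell)$.

For large $n_0$, each of the four requirements fails at layer $a$ with probability at most $\exp(-\sqrt{n_{\lfloor a/2\rfloor}})$. These probabilities sum to less than 1. ∎

Fix such signs. Call levels $0,\dots,L-1$ *low* and levels $L,\dots,L+L^2-1$ *high*, and classify layers $2\ell$ and $2\ell+1$ in the same way as level $\ell$. With $\kappa_1=1/(2\sqrt L)$, set

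$$G_1=\sin\Big(\kappa_1\sum_{\ell\text{ low}}\omega_{2\ell}\Big),\qquad H_1=\sin\Big(\kappa_1\sum_{\ell\text{ low}}\omega_{2\ell+1}\Big).$$

Define $G_2,H_2$ in the same way from the high levels, with $\kappa_2=1/(2L)$. Let $M=G_1+H_1+G_2+H_2$, so that $|M|\le4$.

The sine keeps these sums bounded, as in the complex Riesz products of Salem and Zygmund (1947). Expand $\prod_a(\cos\kappa+i\omega_a\sin\kappa)$ over $k$ layers and take imaginary parts. The coefficient of $\omega_S$ is $\pm\sin^{|S|}\kappa\,\cos^{k-|S|}\kappa$ for odd $|S|$, and zero for even $|S|$. Since $k\kappa^2=1/4$, each singleton coefficient lies in $[0.8\kappa,\kappa]$.

Let $\lambda$ be the singleton coefficient of $G_2$ and $H_2$. For low $\ell$, let $\delta_\ell$ be the sum of the squared coefficients of $G_1$ over sets with $\max S=2\ell$. It equals the corresponding sum for $H_1$ over sets with $\max S=2\ell+1$. We have

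$$0.4/L\le\lambda\le0.5/L,\qquad0.16/L\le\delta_\ell\le0.25/L.\tag{8}$$

For an array $F$, write

$$\mathcal C_F(x,u)=\mathbb E[M(x,Y)F(u,Y')],\qquad\mathcal C^0_F(x,u)=\mathbb E[M(x,Y)F(u,Y)].$$

**Lemma 2.** *Let $(Y,Y')$ and $(X,X')$ be couplings.*

*(a) For $F=G_1-H_1$, we have $|\mathcal C^0_F|\le3\tau/L$ everywhere, and*

$$\mathbb E\Big|\mathcal C_F(X,X')-\sum_{\ell<L}\delta_\ell(c_\ell-c_{\ell+1})\,\mathbb I\{X_\ell=X'_\ell\}\Big|\le3\tau/L.$$

*(b) For high $\ell$, put $g=\omega_{2\ell}$, $h=\omega_{2\ell+1}$, and $\chi(x,u)=\lambda\,\mathbb I\{x_\ell=u_\ell\}$. Each of the following is at most $\tau/L$:*

$$\mathbb E\max_x|(\mathcal C_g-c_\ell\chi)(x,X')|,\qquad\max_{x,u}|(\mathcal C^0_h-\chi)(x,u)|,\qquad\mathbb E|(\mathcal C_h-c_{\ell+1}\chi)(X,X')|.$$

**Proof.** Expand both arrays in the products $\omega_S$. The subtracted terms in $D_{S,S'}$ add up to the stated main terms, with every $c_\ell$ equal to 1 for $\mathcal C^0$. It remains to sum the errors from Lemma 1.

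Every set that occurs is entirely low or entirely high. If either set in a pair is high, then $e\ge2L$. There are at most $4^{2L^2}$ sets, and all coefficients are at most 1 in absolute value. So (4) proves (b), and it bounds the contribution of such pairs to (a) by $\tau/L$.

For a low set $S$, let $\nu(S)\le\kappa_1$ be the absolute value of its coefficient in $G_1\pm H_1$. Pairs with $S=S'$ contribute at most $\kappa_1^2\tau$. For nonempty $U$, we claim that

$$\sum_S\nu(S)\nu(S\triangle U)\le4\kappa_1^2.$$

If $U$ contains both even and odd layers, at most two terms are nonzero. Otherwise, a nonzero term requires $|U|$ to be even, and the sum is at most $(2\sin\kappa_1\cos\kappa_1)^{|U|}\le4\kappa_1^2$. Since $\sum_Ut_{\max U}\le\tau$, low pairs contribute at most $5\kappa_1^2\tau\le2\tau/L$ in total. ∎

## Appendix B. Proof of Theorem 1

### B.1. The Market

Put $p=(1-\eta)/2$. There is one bull state $\circ$, of mass $1-p$. The bear states are the pairs $(y,\sigma)\in\mathcal Y\times\{\pm1\}$, with equal masses summing to $p$. Let $\mathbb I_B$ be their indicator. Number the level-0 prefixes by $\iota\in[n_0]$, and set

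$$f(\circ)=0,\qquad f(y,\sigma)=\frac\sigma2\Big(1+\frac{\iota(y_0)}{n_0}\Big),\qquad\Delta=\frac p4\,\mathbb E_\mu f^2,\qquad\gamma=\frac\Delta{20}.$$

Distinct values of $f$ differ by at least $1/(2n_0)$. On bear states, $|f|\ge1/2$ and $f$ determines $(y_0,\sigma)$.

Extend an array $F$ to states by $\bar F((x,\sigma),(y,\sigma'))=\sigma\sigma'F(x,y)$, with $\bar F=0$ if either state is $\circ$. Define

$$T(z,z')=1+\tfrac14\big(p-\mathbb I_B(z)\big)f(z')+\gamma\bar M(z,z').$$

Both perturbations have mean zero in each argument, and $|T-1|\le1/4+4\gamma\le1/2$. So $\mu$ is stationary and Assumption 1 holds.

Write $T\psi(z)=\sum_{z'}T(z,z')\psi(z')\mu(z')$. Then $T\mathbb I_B=p$ everywhere, $Tf(\circ)=\Delta$, and $Tf\le-\Delta+4\gamma=-0.8\Delta$ on bear states.

An asset is specified by a function $\psi$ with $\psi(\circ)=0$ and $|\psi|<2$. It returns 1 in the bull state and $-1/2-\psi/4<0$ in bear states. Let $\zeta=c'/L$, where $0<c'\le\Delta/2$ will depend only on $\eta$. The assets are

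$$\psi_0=0,\qquad\psi_+=-f+\frac{\Delta-\zeta}p\,\mathbb I_B,\qquad\psi_-=f,$$

and the decoys

$$\psi_\Psi=f-\gamma\Psi+\frac{\gamma\max_{z\text{ bear}}T\Psi(z)+\zeta}p\,\mathbb I_B.$$

Here $\Psi$ ranges over the finite family specified in B.4. Its members satisfy $\Psi(\circ)=0$ and $|\Psi|\le2$, so $|T\Psi|\le2p$.

At $\circ$, we have $T\psi_+=-\zeta$, and $T\psi\ge0$ for all other assets. At bear states, $T\psi\ge T\psi_-+\zeta$ for all assets other than $\psi_-$. Thus $\psi_+$ is best after the bull state and $\psi_-$ is best after every bear state, each with margin $\zeta$.

### B.2. Misranking Causes Regret

Suppose that a distribution $\mathbb Q$ gives the bear states probability at most $1-\eta$. Then $v=-1$ is optimal in (1), so

$$\mathrm{CVaR}^{\mathbb Q}_\eta(\boldsymbol x)=C_{\mathbb Q}+\frac1{8p}\sum_ix_i\,\mathbb E^{\mathbb Q}\psi_i,\tag{9}$$

where $C_{\mathbb Q}$ depends only on that probability. The probability equals $p$ under every true conditional distribution.

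Fix a labeling with $K$ regimes. Draw $Z\sim\mu$, its label $s$, and a conditionally independent state $Z'$ from $\mu(\cdot\mid s)$. Let $(W,W')$ be an independent copy of the exchangeable pair $(Z,Z')$. The fitted mean of $\psi$ in regime $j$ is

$$\mathbb E[\tilde T\psi(Z)\mid s=j],\qquad\text{where }\ \tilde T\psi(z)=\mathbb E[T(z,W)\psi(W')].$$

As $p/2\le\tilde T\mathbb I_B\le3p/2$, formula (9) also applies to the fitted distributions.

Let $\mathcal M$ be the event that some asset has a strictly smaller fitted mean in regime $s$ than the best asset for $Z$. Exchanging two portfolio weights does not change the penalty in (2). On $\mathcal M$, the best asset therefore receives no more weight than that other asset, and hence at most 1/2. By (9),

$$\mathcal R\ge\frac\zeta{16p}\Pr(\mathcal M).$$

It suffices to prove that $\Pr(\mathcal M)\ge0.06p$.

### B.3. The Labels Must Nearly Determine $f$

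Let $q=\Pr(f(W)\ne f(W'))$. Since $0\le(\Delta-\zeta)/p\le1/8$ and $|f|\ge1/2$ on bear states, any two states satisfy

$$\big(f(z)-f(z')\big)\big(\psi_+(z)-\psi_+(z')\big)\le-\tfrac34\big(f(z)-f(z')\big)^2.$$

Exchangeability gives

$$\tilde T\psi_+(\circ)=-\zeta-\frac p8\,\mathbb E\big[(f(W)-f(W'))(\psi_+(W)-\psi_+(W'))\big]\ge-\zeta+\frac{pq}{50n_0^2}.$$

Also, $\mathbb E[f(W)f(W')]\ge0$, being the second moment of a conditional mean. At bear states, therefore, $\tilde Tf\le4\gamma$ and $\tilde T\psi_+\ge-4\gamma+(\Delta-\zeta)/2>0$.

If $q>50n_0^2\zeta/p$, then $\psi_0$ outranks $\psi_+$ in every regime, and $\Pr(\mathcal M)\ge1-p$. We may thus assume that $q=O(\zeta)$. Here and below, implied constants depend only on $\eta$.

Set $W''=W'$ if $f(W')=f(W)$, and $W''=W$ otherwise. The pair $(W,W'')$ is exchangeable. Given that $W$ is bear, both states are bear and have the same $\sigma$, and their strings form a coupling $(Y,Y')$ with $c_0=1$. Define $Z''$ and $(X,X')$ from $(Z,Z')$ in the same way.

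The bear states with a given level-$\ell$ prefix have mass $p/n_\ell$. So each regime contributes at most $p/n_\ell$ to the probability that $W$ and $W'$ are bear and share that prefix. For small $c'$, it follows that

$$c_\ell\le K/n_\ell+q/p\le1/2\qquad\text{whenever }K\le n_\ell/4.\tag{10}$$

### B.4. The Decoys Look Attractive

Consider decoy functions $\Psi_u$ indexed by bear states $u$. Put $A(z,u)=\tilde T(\psi_--\psi_{\Psi_u})(z)$ and $A(z,\circ)=0$. These quantities are uniformly bounded.

For bear $z$, we have $T(z,\cdot)=w+\gamma\bar M(z,\cdot)$, where $w=1-(1-p)f/4$. Moreover, $w(W)=w(W')$ outside an event of probability $q$, and $\tilde T\mathbb I_B=p+O(q)$. The terms involving $w$ cancel up to $O(q)$. For bear $z$ and $u$, this leaves

$$A(z,u)=\gamma^2\Big(\mathbb E[\bar M(z,W)\Psi_u(W')]-\max_{z^*\text{ bear}}\mathbb E[\bar M(z^*,W)\Psi_u(W)]\Big)+O(\zeta).\tag{11}$$

In each of two cases, we find a function $\Phi=\Phi(X,X')$ and a random error $\mathrm{Err}\ge0$ such that

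$$A(Z,Z')\ge\gamma^2p\,\Phi\,\mathbb I_B(Z)-\mathrm{Err},\qquad\mathbb E\,\mathrm{Err}\le6\gamma^2p^2\tau/L+O(\zeta),\tag{12}$$

$$0\le\Phi\le0.5/L,\qquad\mathbb E[\Phi\mid Z\text{ bear}]\ge0.05/L.\tag{13}$$

In both cases we replace $Z'$ and $W'$ by $Z''$ and $W''$, at an expected cost of $O(q)$. The signs $\sigma$ then cancel in the first term of (11).

**Case 1: $c_L\le1/2$.** Take $\Psi_u=(\bar G_1-\bar H_1)(u,\cdot)$, and include these functions in the decoy family. By Lemma 2(a), the maximum in (11) is at most $3p\tau/L$, and (12) holds with

$$\Phi=\sum_{\ell<L}\delta_\ell(c_\ell-c_{\ell+1})\,\mathbb I\{X_\ell=X'_\ell\}.$$

By (8), $0\le\Phi\le0.25/L$. Its conditional mean is

$$\sum_{\ell<L}\delta_\ell\,c_\ell(c_\ell-c_{\ell+1})\ge\frac{0.16}L\cdot\frac{c_0^2-c_L^2}2\ge\frac{0.06}L.$$

**Case 2: the labeling is deterministic and $c_L>1/2\ge c_{L+L^2}$.** Choose a high level $\ell$ with $c_\ell>1/2\ge c_{\ell+1}$, and use the notation of Lemma 2(b). Let $P$ denote averaging over regimes, and take

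$$\Psi_u=\mathbb I_B\cdot P\bar g(u,\cdot)-c_\ell\,\bar h(u,\cdot).$$

Include these functions in the decoy family for every partition of the states, every high $\ell$, and every bear state $u$. This family is finite, and its definition does not involve the assets.

Because the labeling is deterministic, $W$ and $W'$ lie in the same cell. Hence

$$\big(P\bar g(u,\cdot)\big)(W')=\big(P\bar g(u,\cdot)\big)(W)=\mathbb E[\bar g(u,W')\mid W].$$

Recall that $\bar M(z,W)=0$ unless $W$ is bear. Up to $O(q)$, the first term in (11) is therefore

$$p\,(\mathcal C_g-c_\ell\,\mathcal C_h)(X,X'),$$

and the maximum in (11) is at most

$$p\max_x\big|(\mathcal C_g-c_\ell\,\mathcal C^0_h)(x,X')\big|.$$

Apply Lemma 2(b), conditionally on $Z$ being bear. The main terms cancel in the second expression, whose mean is at most $2p\tau/L$. The first expression is within $2p\tau/L$ in mean of $p\Phi$, where

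$$\Phi=\lambda\,c_\ell(1-c_{\ell+1})\,\mathbb I\{X_\ell=X'_\ell\}.$$

This proves (12). We have $0\le\Phi\le\lambda$, and the conditional mean of $\Phi$ is $\lambda c_\ell^2(1-c_{\ell+1})\ge\lambda/8$. So (13) follows from (8).

### B.5. Conclusion

Recall that $\mathrm{tow}(\ell)\le n_\ell/4$. By (10), every labeling in part (i) falls under Case 1, and every labeling in part (ii) falls under Case 1 or Case 2. Choose $c'$ so small that $\mathbb E\,\mathrm{Err}\le0.02\gamma^2p^2/L$.

Let $\mathcal E$ be the event $\mathbb E[A(Z,Z')\mid s]>0$. Given $s$, the states $Z$ and $Z'$ are independent. This conditional mean is therefore a nonnegative combination of the fitted advantages of decoys over $\psi_-$. Hence $\mathcal E\cap\{Z\text{ bear}\}\subseteq\mathcal M$.

Since $\mathbb E[A(Z,Z');\mathcal E^c]\le0$, inequality (12) gives $\mathbb E[\Phi\,\mathbb I_B(Z);\mathcal E^c]\le0.02p/L$. By (13),

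$$\frac{0.5}L\Pr(\mathcal M)\ge\mathbb E[\Phi\,\mathbb I_B(Z);\mathcal E]\ge\frac{0.03p}L.$$

Thus $\Pr(\mathcal M)\ge0.06p$ and $\mathcal R\ge c'/(300L)$. ∎

Case 1 uses only $2n_{L-1}=2(\log_2n_L)^2$ decoys and covers all $K\le n_L/4$. This gives the asset count stated in Section 5.

## Appendix C. Proof of Theorem 2

### C.1. Nested Partitions

Let $\delta=\Lambda^{-3}$, and divide $[1/2,3/2]$ into $\Lambda^3$ intervals of length $\delta$. For a set $C$ of states, let $T(C,z)$ and $T(z,C)$ denote $\mu$-averages of $T$ over $C$.

Let $\mathcal P_0$ be the bull/bear partition. Obtain $\mathcal P_{i+1}$ by splitting the cells of $\mathcal P_i$ according to the intervals containing $T(C,z)$ and $T(z,C)$, for all $C\in\mathcal P_i$. Then $|\mathcal P_{i+1}|\le|\mathcal P_i|\Lambda^{6|\mathcal P_i|}$. Since $k^{7k}\le2^{2^k}$ for $k\ge8$, induction from $k=\max(\Lambda,8)$ gives $\Lambda|\mathcal P_\Lambda|\le\mathrm{tow}(3\Lambda+3)$.

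Let $U_i$ be $T$ averaged in its first argument over the cells of $\mathcal P_i$, and put $d_i=U_i-U_{i-1}$. Let $\Pi_j$ average the second argument over the cells of $\mathcal P_j$. Norms are taken in $L^2(\mu\otimes\mu)$. We have

$$\sum_i\|d_i\|^2\le\tfrac14,\qquad|\Pi_jU_i-U_i|\le\delta\ \ (j>i),\qquad|\Pi_jd_i|\le\delta\ \ (j\le i-2).\tag{14}$$

The first bound holds because the $d_i$ are martingale differences and $|T-1|\le1/2$. The second holds because $U_i(z,\cdot)$ varies by at most $\delta$ on each cell of $\mathcal P_{i+1}$. The third holds because $\Pi_jT(\cdot,z')$ varies by at most $\delta$ on each cell of $\mathcal P_{j+1}$.

A *rule* $u$ assigns a pair $(\boldsymbol x,v)\in\mathcal X\times[-1,1]$ to each state. Let $F_{\boldsymbol x,v}(z')$ be the integrand in (1), which is bounded in absolute value by $\bar F=3/(1-\eta)$. For a kernel $Q$, define

$$[Q,u]=\sum_{z,z'}\mu(z)\mu(z')\,Q(z,z')F_{u(z)}(z'),\qquad J(Q)=\min_u\,[Q,u].$$

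Both quantities are $\bar F$-Lipschitz in $Q$. By Jensen's inequality, averaging $Q$ in its first argument cannot decrease $J$. The benchmark in (3) is $J(U_0)$. By (1), the true CVaR of a fitted portfolio is at most its true expected cost at the fitted value of $v$.

### C.2. Deterministic Labels

Choose $\ell\in[\Lambda]$ with $\|d_\ell\|\le1/(2\sqrt\Lambda)$, and label by $\mathcal P_\ell$. The true kernel is $U_\ell$ and the fitted kernel is $\Pi_\ell U_\ell$. By (14), their distance is at most $\delta+\|d_\ell\|$. Since $J(U_\ell)\le J(U_0)$,

$$\mathcal R\le2\bar F(\delta+\|d_\ell\|)\le3\bar F/\sqrt\Lambda.$$

### C.3. Randomized Labels

Choose $L\in\{0,\dots,\Lambda\}$ to minimize $\sum_{i\le L}\|d_i\|^2-L/\Lambda$. The minimum is at most $-3/4$, so $L\ge3\Lambda/4$. Minimality also gives

$$\sum_{i=L-k+1}^L\|d_i\|^2\le k/\Lambda\qquad(k\in[L]).\tag{15}$$

In each period, draw $\ell$ uniformly from $[L]$. The label consists of $\ell$ and the cell of $\mathcal P_\ell$ containing the state. At depth $\ell$, the true kernel is $U_\ell$ and the fitted kernel is

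$$Q_\ell=\frac1L\sum_{j=1}^L\Pi_jU_\ell.$$

Define $Q_0$ by the same formula, and let $u_\ell$ be the fitted rule at depth $\ell$. Put $w_i=(L-i+1)/L$. Summation by parts gives

$$\hat U_\ell:=Q_0+\sum_{i=1}^\ell\frac{Q_i-Q_{i-1}}{w_i}=Q_\ell+\sum_{i=1}^{\ell-1}\Big(\frac1{w_{i+1}}-\frac1{w_i}\Big)(Q_\ell-Q_i).\tag{16}$$

The kernels $Q_i$ form a martingale in the first argument. For $i\le\ell$, it follows that

$$[Q_\ell,u_\ell]=J(Q_\ell)\le J(Q_i)\le[Q_i,u_\ell].$$

The coefficients in the last sum of (16) are positive, and $|Q_0-U_0|\le\delta$. Therefore

$$[\hat U_\ell,u_\ell]\le J(Q_\ell)\le J(Q_0)\le J(U_0)+\bar F\delta.\tag{17}$$

It remains to compare $\hat U_\ell$ with $U_\ell$. By (14),

$$\Big|Q_i-Q_{i-1}-w_id_i-\frac{R_i}L\Big|\le2\delta,\qquad R_i=\mathbb I\{i\ge2\}\,\Pi_{i-1}d_i-(d_i-\Pi_id_i).$$

The two parts of $R_i$ are orthogonal components of $d_i$, so $\|R_i\|\le\|d_i\|$. The $R_i$ are martingale differences in the first argument, so they are mutually orthogonal. As $\sum_i1/w_i\le\Lambda^2$,

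$$\|\hat U_\ell-U_\ell\|\le\frac3\Lambda+\Big(\sum_{i\le\ell}\frac{\|d_i\|^2}{(L-i+1)^2}\Big)^{1/2}.$$

Put $k=L-\ell+1$. By (15), the terms with $2^hk\le L-i+1<2^{h+1}k$ contribute at most $2^{1-h}/(\Lambda k)$ to the last sum. The sum is thus at most $4/(\Lambda k)$. Averaging over $\ell$ and using (17), we obtain

$$\mathcal R\le\frac1L\sum_{\ell=1}^L[U_\ell,u_\ell]-J(U_0)\le\bar F\Big(\delta+\frac3\Lambda+\frac4{\sqrt{L\Lambda}}\Big)\le\frac{9\bar F}\Lambda.\qquad∎$$

## Appendix D. Proof of Proposition 1

In both parts the label determines $b_t$. By (1), the portfolios that are optimal for the distributions $\mathbb P^*_j$ do at least as well as the benchmark. It suffices to compare with these portfolios.

(a) Given $b_{t-n+2},\dots,b_{t+1}$, the states $Z_{t-n+1},\dots,Z_{t+1}$ form an inhomogeneous Markov chain. Each transition is proportional to $T(z,z')\mu(z')h(z')$ for some $h\ge0$. By Assumption 1, it dominates one third of a probability distribution that does not depend on $z$.

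Conditioning also on $b_{t-n+1}$ changes only the initial distribution. It therefore changes the distribution of $Z_{t+1}$ by at most $(2/3)^n$ in total variation. Averaging over $b_{t+1}$ gives the same bound between $\mathbb P^*_j$ and $\tilde{\mathbb P}_j$. Hence $\mathcal R\le4\bar F(2/3)^n$.

(b) Label by the sign and by the cell of $\boldsymbol r_t$ in a grid of side at most $\varepsilon/2$. Couple $\mathbb P_j^*$ and $\tilde{\mathbb P}_j$ so that the next label is the same. Every long-only portfolio return then differs by at most $\varepsilon/2$, and so does its CVaR. Hence $\mathcal R\le\varepsilon$. ∎
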